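\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\hatp}{\hat{\mathbf{p}}}
\newcommand{\barp}{\bar{\mathbf{p}}}
\newcommand{\td}{\tilde{\mathbf{d}}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\inst}{\mathcal{I}}
\DeclareMathOperator{\dev}{dev}

\title{Dropout-Robust Sortition by a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The panel of a citizens' assembly has to be chosen before anyone knows which of its members will drop out. Gambhir, Flanigan and Roth cast this choice as a minimax game against an adversary who may correlate dropouts arbitrarily and perturb their estimated probabilities. Their main theorem says that a near-optimal fractional panel can be computed in polynomial time. Its proof runs a no-regret learner against a best response found by the Ellipsoid method. We give a proof of a few lines, which finds an \emph{exactly} optimal fractional panel: after one application of linear programming duality, the whole game is an explicit linear program of polynomial size. The reformulation is of a kind familiar in distributionally robust optimization, and we derive it directly. The guarantees on panel size, representation and equality follow with no optimization error. We also analyze the original iteration, and show that the constant in its $O(\sqrt{n/T})$ rate must depend on the instance.
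\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Citizens' assemblies} ask a group of ordinary people to study a policy question and recommend an answer. That group, the \textbf{\textit{panel}}, is drawn by lot from a \textbf{\textit{pool}} of $n$ volunteers. The lottery is called \textit{sortition}, and it is commonly judged by three ideals.

\textsc{I) Panel size.} The organizers have $k$ seats and wish to fill exactly that many.

\textsc{II) Representation.} For each of several demographic groups, the number of panelists from that group should lie between a lower and an upper \textit{quota}.

\textsc{III) Equality.} No volunteer's chance of selection should be very small or very large. A lottery is \textit{$(\alpha,\beta)$-equal} when all these chances lie in $[\alpha,\beta]$.

\textbf{The dropouts problem.} A panel that meets ideals I and II when it is drawn may fail both once some members withdraw. \citet{assos} studied this problem with independent dropouts. \citet{gfr}, henceforth GFR, let an adversary choose any joint distribution of dropouts whose marginals are within $\gamma$ of an estimate $\td$ and have the same sum. Their main result is a polynomial-time algorithm, \textsc{MinMax-Optimizer}, that after $T$ rounds returns a fractional panel whose worst-case loss is within $O(\sqrt{n/T})$ of the optimum (their Theorems 3.1 and 3.2).\footnote{All references to statements of GFR are to the arXiv version of November 2025.} Rounding then turns this fractional panel into an actual one.

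\textbf{Our goal.} We want a simpler proof of this result, for the same adversary, the same loss and the full range of $\gamma,\alpha,\beta$.

\subsection{Approach and Contributions}

In the notation of Section~\ref{sec:model}, the problem is
\[
\min_{\p\in[\alpha,\beta]^n}\ \max_{\delta\in\Delta(\td,\gamma)}\ \E_{D\sim\delta}\big[h(\p;D)\big],
\]
where $h(\p;D)$ is the largest quota deviation of the fractional panel $\p$ after the set $D$ drops out.

\textit{Key challenge.} The distribution $\delta$ has $2^n$ coordinates. GFR deal with this in two nested layers. The inner layer computes a worst $\delta$ for a given $\p$. It dualizes, bounds the dual region, runs Ellipsoid with a separation oracle, and recovers a primal solution from the record of that run. The outer layer moves $\p$ by subgradient steps, and converts a regret bound into a bound on the minimax loss.

\textbf{Contribution I: A short proof, with zero error.} A worst $\delta$ never has to be computed. The proof, given in full in Section~\ref{sec:alg}, has two steps.

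\textit{\textbf{Step 1: Put a price on each dropout.}} Duality replaces the adversary's constraints by a payment $w_i$, made whenever agent $i$ drops out. The adversary then picks one quota to attack, and keeps or drops each agent separately, whichever pays more.

\textit{\textbf{Step 2: Choose the panel and the prices together.}} Both are chosen by the minimizer, and the adversary's payoff is a short expression built from sums and maxima of affine functions of the two. Minimizing it is one explicit linear program.

This removes the oracle-based optimization, the bound on the dual region, the primal recovery and the whole outer layer. We import only linear programming duality and the polynomial-time solvability of explicit linear programs, both of which the original proof also uses. Since our error is zero, the $O(\sqrt{n/T})$ guarantee is met for every $T$, in time independent of $T$. Section~\ref{sec:ideals} derives the guarantees on ideals I--III.

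\textbf{Contribution II: The guarantee for the original iteration.} Our proof replaces the algorithm of GFR by a simpler one. For completeness, Section~\ref{sec:compare} also treats \textsc{MinMax-Optimizer} itself. We prove its $O(\sqrt{n/T})$ rate, at the step size used in their experiments, with an explicit constant that depends on the instance. We show that no universal constant is possible at any step size. We also implement its best response without a separation oracle. None of this is needed for Contribution I.

\subsection{Additional Related Work}

Algorithms for ideals I--III without dropouts include those of \citet{flanigan} and, recently, \citet{azevedo}. The work closest to ours is GFR. The model is theirs, and so is the use of Pipage rounding in it. Their separation oracle already maximizes over $D$ one quota and one agent at a time. Our departure is to write the resulting value into the objective and to treat $\p$ as a variable there.

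The technique comes from distributionally robust optimization (DRO), and we claim no novelty for it. Expressing a worst-case expected maximum under fixed marginals as a minimum over per-coordinate thresholds goes back to \citet{mn}; see also \citet{meilijson} and \citet{chen}. Our formula \eqref{eq:formula} is of this type, with an extra term for the uncertain marginals. \citet{wks} give general conic reformulations for piecewise affine losses. \citet{npr} prove polynomial-time bounds on expected maxima of affine functions of discrete random variables, and \citet{parn} give compact linear programs for related tail probabilities. The usual derivation dualizes over distributions and then dualizes again over a convex support set. Here one finite-dimensional dualization suffices, and none of these results is invoked.

GFR discuss DRO, and take the view that their combinatorial objective calls for no-regret dynamics in place of a dual reformulation. Our contribution is to show that a dual reformulation does apply, and that it gives a shorter proof of a stronger guarantee.

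\section{Model}\label{sec:model}

\textbf{Instance.} We use the model of GFR. An instance $\inst$ has a pool $N$ of $n$ agents, a target size $k$, and a set $\FV$ of \textit{feature-value pairs}. Each feature $f$ partitions the pool into groups $N_{f,v}$, one for each of its values $v$. Each group has integer quotas $1\le \ell_{f,v}\le u_{f,v}$. In statements about running time, all numerical inputs are rational.

\textbf{Panel size as a quota.} One pair in $\FV$ has the whole pool as its group, and both of its quotas equal $k$.

\textbf{Selection probabilities.} If an algorithm outputs the random panel $\tilde K\subseteq N$, the selection probability of agent $i$ is $\Pr[i\in\tilde K]$.

\subsection{Distributional Dropout Adversary}

Let $\Delta(2^N)$ be the simplex of distributions over dropout sets $D\subseteq N$, and write $d_i(\delta):=\Pr_{D\sim\delta}[i\in D]$. Given $\td\in[0,1]^n$ and $\gamma\in[0,1]$, the adversary chooses from
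\[
\Delta(\td,\gamma):=\Big\{\delta\in\Delta(2^N):\ |d_i(\delta)-\tilde d_i|\le\gamma\ \text{ for all } i,\quad \sum_i d_i(\delta)=\sum_i\tilde d_i\Big\}.
\]
This polytope is nonempty, as it contains the product distribution with marginals $\td$.

\subsection{Loss of a (Fractional) Panel}

A \textit{fractional panel} is a vector $\p\in[0,1]^n$, and we identify an ordinary panel with its indicator vector. After $D$ drops out, the weight left in group $(f,v)$ is $S_{f,v}(\p;D):=\sum_{i\in N_{f,v}\setminus D}p_i$. Its deviations from the two quotas are
\[
\dev^-_{f,v}(\p;D):=\frac{\ell_{f,v}-S_{f,v}(\p;D)}{u_{f,v}},\qquad
\dev^+_{f,v}(\p;D):=\frac{S_{f,v}(\p;D)-u_{f,v}}{u_{f,v}}.
\]
Number these $m:=2|\FV|$ deviations by $j\in[m]$. Each has the form
\begin{equation}\label{eq:dev}
\dev_j(\p;D)=c_j+\sum_{i\notin D}a_{ji}\,p_i .
\end{equation}
For a lower quota, $c_j=\ell_{f,v}/u_{f,v}$ and $a_{ji}=-\mathbb{I}(i\in N_{f,v})/u_{f,v}$. For an upper quota, $c_j=-1$ and $a_{ji}=\mathbb{I}(i\in N_{f,v})/u_{f,v}$. The largest deviation, the \textit{loss} and the \textit{worst-case loss} are
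\[
h(\p;D):=\max_{j\in[m]}\dev_j(\p;D),\qquad
\Loss(\p,\delta):=\E_{D\sim\delta}[h(\p;D)],\qquad
\Phi(\p):=\max_{\delta\in\Delta(\td,\gamma)}\Loss(\p,\delta).
\]

\textbf{Action spaces.} Given $0\le\alpha\le\beta\le1$, the minimizer chooses $\p\in[\alpha,\beta]^n$, with the aim of attaining
\[
\OPT:=\min_{\p\in[\alpha,\beta]^n}\Phi(\p).
\]
The function $\Phi$ is the maximum of the convex piecewise linear functions $\Loss(\cdot,\delta)$ over the finitely many vertices $\delta$ of $\Delta(\td,\gamma)$. So it is convex and continuous, and the minimum exists.

\section{Our Optimization Algorithm}\label{sec:alg}

We use two textbook facts about linear programs.

\textbf{Duality} \citep[Section 4.10]{bt}. Let $X$ be a polytope and $\varphi$ a real affine function. Let $\psi$ be an affine map into $\R^s$ that vanishes somewhere on $X$. Then
\[
\max_{x\in X,\ \psi(x)=0}\varphi(x)\;=\;\min_{\mu\in\R^s}\ \max_{x\in X}\ \big[\varphi(x)+\mu\cdot\psi(x)\big],
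\]
and the minimum is attained.

\textbf{Solvability} \citep[Chapters 13--15]{schrijver}. If an explicitly given rational linear program has an optimal solution, then one can be found in time polynomial in the program's bit length. If the feasible region is bounded, the solution can be taken to be a vertex.

\subsection{Algorithm}

Algorithm~\ref{alg:lp} makes a single call to any polynomial-time linear programming solver.

\begin{algorithm}[H]
\caption{\textsc{MinMax-LP}}\label{alg:lp}
\begin{algorithmic}[1]
\Require $\inst,\td,\gamma,\alpha,\beta$.
\State Solve the following program in the real variables $p_i,w_i,r_i,y_{ji},\tau,\lambda$:
\[
\begin{aligned}
\min\quad & \lambda-\td\cdot\w+\gamma\textstyle\sum_i r_i\\
\text{s.t.}\quad & \lambda\ge c_j+\textstyle\sum_i y_{ji} && \forall j\in[m],\\
& y_{ji}\ge a_{ji}p_i,\quad y_{ji}\ge w_i && \forall j\in[m],\ i\in N,\\
& -r_i\le w_i-\tau\le r_i,\quad \alpha\le p_i\le\beta && \forall i\in N.
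\end{aligned}
\]
\State \Return the $\p$-part $\hatp$ of an optimal solution.
\end{algorithmic}
\end{algorithm}

\subsection{Optimality and Efficiency}

\begin{theorem}[Optimality]\label{thm:opt}
For all inputs $\inst,\td,\gamma,\alpha,\beta$, the program in Algorithm~\ref{alg:lp} has an optimal solution, and the output $\hatp\in[\alpha,\beta]^n$ satisfies
\[
\max_{\delta\in\Delta(\td,\gamma)}\Loss(\hatp,\delta)\;=\;\min_{\p\in[\alpha,\beta]^n}\ \max_{\delta\in\Delta(\td,\gamma)}\Loss(\p,\delta).
\]
\end{theorem}

\begin{proof}
Fix $\p$. By definition, $\Phi(\p)$ is the maximum of $\Loss(\p,\delta)$ over $(\delta,\mathbf e)\in X:=\Delta(2^N)\times[-\gamma,\gamma]^n$, subject to the equations $d_i(\delta)-\tilde d_i-e_i=0$ for $i\in N$ and $\sum_i e_i=0$. Duality, with multipliers $w_i$ and $\tau$ for these equations, gives
\begin{align}
\Phi(\p)
&=\min_{\w,\tau}\ \max_{(\delta,\mathbf e)\in X}\Big\{\E_{D\sim\delta}\Big[h(\p;D)+\sum_{i\in D}w_i\Big]-\td\cdot\w+\sum_i(\tau-w_i)e_i\Big\}\notag\\
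&=\min_{\w,\tau}\Big\{\max_{j\in[m]}\ \max_{D\subseteq N}\Big[c_j+\sum_{i\notin D}a_{ji}p_i+\sum_{i\in D}w_i\Big]-\td\cdot\w+\gamma\sum_i|w_i-\tau|\Big\}\notag\\
&=\min_{\w,\tau}\Big\{\max_{j\in[m]}\Big[c_j+\sum_{i}\max(a_{ji}p_i,\,w_i)\Big]-\td\cdot\w+\gamma\sum_i|w_i-\tau|\Big\}.\label{eq:formula}
\end{align}
The second line uses \eqref{eq:dev} and the fact that the maximum over $X$ is attained with $\delta$ a point mass and each $e_i=\pm\gamma$. The third holds because each $i$ can be placed inside or outside $D$ separately.

Now fix $\p,\w,\tau$ in the program. Its objective is smallest when $y_{ji}=\max(a_{ji}p_i,w_i)$, $r_i=|w_i-\tau|$ and $\lambda=\max_j[c_j+\sum_i y_{ji}]$, and it then equals the expression in braces in \eqref{eq:formula}. So for each $\p\in[\alpha,\beta]^n$, the minimum over the other variables is attained and equals $\Phi(\p)$. Minimizing over $\p$ proves the theorem.
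\end{proof}

\begin{theorem}[Efficiency]\label{thm:eff}
\textsc{MinMax-LP} runs in time polynomial in the bit length of its input.
\end{theorem}

\begin{proof}
The program has $(m+3)n+2$ variables and $O(mn)$ constraints. Up to sign, each nonzero coefficient is one of $1,\alpha,\beta,\gamma,\tilde d_i,1/u_{f,v},\ell_{f,v}/u_{f,v}$. Apply Solvability.
\end{proof}

Since \eqref{eq:formula} holds for every $\p$, both theorems survive the addition of any feasible system of linear constraints on $\p$. This covers the optional constraint $\sum_i p_i=k^+$ that GFR allow on the initial panel size.

\section{Guarantees on Ideals I--III}\label{sec:ideals}

\textbf{Our selection algorithm.} \textsc{LP-Pipage} computes $\hatp$ by Algorithm~\ref{alg:lp}. Following GFR, it then rounds $\hatp$ to a panel $\tilde K$ by randomized Pipage rounding \citep{gandhi}, which we recall in Appendix~\ref{app:round}. The next statement is their Theorem 4.1, with $\hatp$ as the optimal fractional panel and with their error term $\epsilon$ equal to zero.

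\begin{theorem}[Representation and Panel Size]\label{thm:rep}
Let $\delta\in\Delta(\td,\gamma)$, $(f,v)\in\FV$ and $z>0$ be fixed in advance, and put $\sigma^2:=\sum_{i\in N_{f,v}}(1-d_i(\delta))^2$. With probability at least $1-2\exp(-2z^2/\sigma^2)$, read as $1$ if $\sigma=0$, the output of \textsc{LP-Pipage} satisfies
\[
\max_{\dagger\in\{-,+\}}\E_{D\sim\delta}\big[\dev^\dagger_{f,v}(\tilde K;D)\big]\;\le\;\Loss(\hatp,\delta)+\frac{z}{u_{f,v}}\;\le\;\OPT+\frac{z}{u_{f,v}}.
\]
\end{theorem}

\begin{theorem}[Equality]\label{thm:eq}
Under \textsc{LP-Pipage}, each agent $i$ has selection probability $\hat p_i\in[\alpha,\beta]$.
\end{theorem}

The proofs are in Appendix~\ref{app:round}. Beyond Theorem~\ref{thm:opt}, they need only that the rounding preserves expectations and obeys Hoeffding's bound.

\section{Comparison of Algorithms}\label{sec:compare}

We now turn to \textsc{MinMax-Optimizer}. It starts from $p^0_i=(\alpha+\beta)/2$ and any $\delta^0\in\Delta(\td,\gamma)$. Let $J_t(D)$ be an index $j$ attaining $h(\p^t;D)$, and let $\Pi$ clip each coordinate to $[\alpha,\beta]$. With step size $\eta>0$, the algorithm sets
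\[
\p^{t+1}:=\Pi(\p^t-\eta\g^t),\qquad g^t_i:=\E_{D\sim\delta^t}\big[a_{J_t(D),i}\,\mathbb{I}(i\notin D)\big].
\]
It then picks a \textit{best response} $\delta^{t+1}\in\Delta(\td,\gamma)$, meaning that $\Loss(\p^{t+1},\delta^{t+1})=\Phi(\p^{t+1})$. The output is $\barp:=\frac1T\sum_{t=1}^T\p^t$.

GFR state the error of $\barp$ as $O(\sqrt{n/T})$. Their appendix bounds both the diameter of the box and the norm of $\g^t$ by $\sqrt n$, and these two bounds yield $n/\sqrt T$. The next theorem gives the sense in which the stated rate holds.

\begin{theorem}[Convergence of the iteration]\label{thm:iter}
Let $\rho:=\max_{(f,v)\in\FV}|N_{f,v}|/u_{f,v}^2$, so that $\rho\le n$.
\begin{enumerate}
\item[(a)] For all inputs, $\Phi(\barp)-\OPT\le \frac{n}{2\eta T}+\frac{\eta\rho}{2}$. At $\eta=\sqrt{n/T}$, this bound is $\frac{1+\rho}{2}\sqrt{n/T}$.
\item[(b)] For every $C>0$ and $T\ge1$, there are inputs $\inst,\td,\gamma,\alpha,\beta$ on which $\Phi(\barp)-\OPT>C\sqrt{n/T}$ for all $\eta>0$.
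\end{enumerate}
\end{theorem}

\begin{theorem}[Efficiency of the iteration]\label{thm:br}
A best response supported on at most $m(n+1)$ sets can be read off from an explicit linear program with $O(mn)$ variables and constraints. With these best responses, \textsc{MinMax-Optimizer} runs in time polynomial in $T$ and the bit length of its input.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:iter}. By Theorem~\ref{thm:iter}(b), an $O(\sqrt{n/T})$ guarantee with a universal constant requires a change to the algorithm. Theorems~\ref{thm:opt} and~\ref{thm:eff} provide that guarantee.

\section{Future Work}

We have run no experiments. Those of GFR restrict the adversary to independent dropouts, because Ellipsoid is impractical. At the sizes they report for their six assemblies, our program has fewer than $27{,}000$ variables, so it would be natural to repeat their study against the full adversary. Their question about the integral game also remains. Formula \eqref{eq:formula} writes the search for a best integral panel as a mixed-integer program with $n$ binary variables, but does not tell us how to find a best $(\alpha,\beta)$-equal lottery over such panels.

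\appendix

\section{Supplemental Materials from Section~\ref{sec:ideals}}\label{app:round}

\subsection{Pipage Rounding and Proof of Theorem~\ref{thm:eq}}

Let $\mathbf 1_i$ denote the $i$th unit vector, and start from $\hatp$. If the current point has at least two fractional coordinates, choose two of them, $i$ and $i'$, and take the line through the point in direction $\mathbf 1_i-\mathbf 1_{i'}$. If it has just one, $i$, use the direction $\mathbf 1_i$. The line meets $[0,1]^n$ in a segment. Move to one of the two endpoints of this segment, with probabilities that make the expected displacement zero.

Each move makes at least one more coordinate integral, so after at most $n$ moves we reach the indicator vector of a set $\tilde K$. Each move also preserves expectations, so $\Pr[i\in\tilde K]=\hat p_i\in[\alpha,\beta]$. \qed

\subsection{Proof of Theorem~\ref{thm:rep}}

We use the known method of concave pessimistic estimators; see \citet{ho}. All sums and products below run over $i\in N_{f,v}$. Put
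\[
s_i:=1-d_i(\delta),\qquad Y:=\sum_i s_i\,\mathbb{I}(i\in\tilde K),\qquad \mu:=\sum_i s_i\hat p_i .
\]
By linearity of expectation over $D$,
\[
\E_{D\sim\delta}\big[\dev^\pm_{f,v}(\tilde K;D)\big]
=\E_{D\sim\delta}\big[\dev^\pm_{f,v}(\hatp;D)\big]\pm\frac{Y-\mu}{u_{f,v}}
\le\Loss(\hatp,\delta)+\frac{|Y-\mu|}{u_{f,v}}.
\]
Theorem~\ref{thm:opt} gives $\Loss(\hatp,\delta)\le\OPT$, so it remains to bound $|Y-\mu|$. If $\sigma=0$ then $Y=\mu$, so assume $\sigma>0$.

For $\theta\in\R$, let $b_i:=e^{\theta s_i}-1$ and $\Psi(\p):=\prod_i(1+b_ip_i)$. Every factor is positive on the cube, and $b_ib_{i'}\ge0$ for all $i,i'$. On each segment used in the rounding, $\Psi$ is therefore a polynomial of degree at most two with nonpositive quadratic coefficient, and so is concave. Applying Jensen's inequality at each move, we get
\[
\E\big[e^{\theta Y}\big]=\E\big[\Psi(\tilde K)\big]\le\Psi(\hatp)\le\exp\big(\theta\mu+\theta^2\sigma^2/8\big).
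\]
The last step is the inequality $1+(e^x-1)p\le e^{xp+x^2/8}$, valid for $x\in\R$ and $p\in[0,1]$ \citep{hoeffding}. Markov's inequality with $\theta=\pm4z/\sigma^2$ now gives $\Pr[|Y-\mu|\ge z]\le2\exp(-2z^2/\sigma^2)$. \qed

\section{Supplemental Materials from Section~\ref{sec:compare}}\label{app:iter}

\subsection{Proof of Theorem~\ref{thm:iter}}

\paragraph{Part (a).} This is the standard subgradient calculation, as in \citet{zinkevich} and GFR. Let $\p^*$ attain $\OPT$, and let $t\ge1$. By \eqref{eq:dev},
\[
h(\p^*;D)\ge\dev_{J_t(D)}(\p^*;D)=h(\p^t;D)+\sum_{i\notin D}a_{J_t(D),i}\,(p_i^*-p_i^t).
\]
Averaging over $D\sim\delta^t$ gives $\OPT\ge\Phi(\p^t)+\g^t\cdot(\p^*-\p^t)$. Also $\|\g^t\|_2^2\le\rho$, since $\g^t$ is an average of vectors with squared norm at most $\rho$. Clipping does not increase the distance to $\p^*$, so
\[
\|\p^{t+1}-\p^*\|_2^2\le\|\p^t-\p^*\|_2^2-2\eta\big(\Phi(\p^t)-\OPT\big)+\eta^2\rho .
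\]
Sum over $t=1,\dots,T$, defining $\p^{T+1}$ by one further step. Since $\|\p^1-\p^*\|_2^2\le n$ and $\Phi$ is convex,
\[
\Phi(\barp)-\OPT\le\frac1T\sum_{t=1}^T\big(\Phi(\p^t)-\OPT\big)\le\frac{n}{2\eta T}+\frac{\eta\rho}{2}.
\]

\paragraph{Part (b).} Take $k=T+2$ and an integer $s\ge k$. Besides the panel size, use one feature with $k$ groups, of sizes $s+1,\dots,s+k$, and give each group the quotas $\ell=u=1$. Let $\alpha=0$, $\beta=1$, $\gamma=0$ and $\td=\mathbf 0$, so that nobody drops out. Choosing one agent per group has loss $0$, and the two panel-size deviations sum to zero, so $\OPT=0$.

Call a group \textit{untouched} if its coordinates have equalled $1/2$ in every iterate so far. Each panel-size deviation is the average of the $k$ group deviations with the same superscript. Two untouched groups have different total weights. So while two groups are untouched, this average is strictly below the largest of those group deviations. The index $J_t(\emptyset)$ then belongs to one of the $k$ groups, and the step changes no other group, whatever $\eta$ is.

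By induction, at least two groups are untouched after $T$ steps. On such a group $\barp$ equals $1/2$, so $\Phi(\barp)\ge(s+1)/2-1=(s-1)/2$. On the other hand, $n\le2sk\le6sT$, so $\sqrt{n/T}\le\sqrt{6s}$. Taking $s$ large proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:br}}

We condition on which deviation is largest. This device is used, for example, by \citet{bnt}, and a similar mixture construction appears in \citet[Section 2.2.1]{parn}. Let $Q$ be the polytope of pairs $(\mathbf q,\mathbf x)\in\R^m\times\R^{m\times n}$ satisfying
\[
\sum_j q_j=1,\qquad 0\le x_{ji}\le q_j,\qquad \Big|1-\sum_jx_{ji}-\tilde d_i\Big|\le\gamma,\qquad \sum_{i,j}x_{ji}=n-\sum_i\tilde d_i
\]
for all $i$ and $j$. Given $\p$, consider the linear objective $V(\mathbf q,\mathbf x):=\sum_j\big(c_jq_j+\sum_ia_{ji}p_ix_{ji}\big)$.

Given $\delta\in\Delta(\td,\gamma)$, draw $D\sim\delta$ and let $J$ be an index attaining $h(\p;D)$. The numbers $q_j=\Pr[J=j]$ and $x_{ji}=\Pr[J=j,\ i\notin D]$ form a point of $Q$ with $V=\Loss(\p,\delta)$. Hence $\max_QV\ge\Phi(\p)$.

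Conversely, given $(\mathbf q,\mathbf x)\in Q$, draw $J\sim\mathbf q$, draw $U$ uniformly from $(0,q_J]$, and set $D:=\{i:x_{Ji}<U\}$. Then $\Pr[J=j,\ i\notin D]=x_{ji}$. So the law $\delta$ of $D$ lies in $\Delta(\td,\gamma)$, and
\[
\Loss(\p,\delta)\ge\E\big[\dev_J(\p;D)\big]=V(\mathbf q,\mathbf x).
\]
A vertex of $Q$ maximizing $V$ therefore yields a best response. For each value of $J$ there are at most $n+1$ possible sets $D$. Their joint probabilities with $J=j$ are the gaps between consecutive numbers in the sorted list $0,x_{j1},\dots,x_{jn},q_j$.

It remains to control bit lengths over the $T$ rounds. Obtain every $\delta^t$, including $\delta^0$, in this way. The polytope $Q$ does not depend on $\p$. By Cramer's rule, its vertices have bit length bounded by a fixed polynomial in the input size, and so do all $\delta^t$ and $\g^t$. Each coordinate of $\p^t$ is one of $\alpha,\beta,(\alpha+\beta)/2$ minus a sum of at most $t$ terms $\eta g_i^{t'}$. Thus every program solved has size polynomial in $T$ and the input size, and Solvability completes the proof. \qed

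\end{document}
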